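\documentclass[10pt]{amsart}
\usepackage[text={420pt,660pt},centering]{geometry}
\usepackage{amssymb,mathtools,mathrsfs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathsf B}
\newcommand{\cQ}{\mathcal Q_\infty}
\newcommand{\cP}{\mathcal P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\cN}{\mathcal N}
\newcommand{\cB}{\mathcal B}
\newcommand{\sJ}{\mathscr J}
\newcommand{\sH}{\mathscr H}
\newcommand{\sE}{\mathsf E}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\T}{^\intercal}
\newcommand{\ip}[2]{\langle #1,#2\rangle_{L^2}}
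\newcommand{\step}[1]{\smallskip\noindent\emph{#1}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title[A selection principle for vector spin glasses]{A selection principle for the free energy of non-convex vector spin glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study mean-field vector spin glasses with bounded i.i.d.\ spins and the usual self-overlap correction, with no convexity assumption on the covariance function. Their limit free energy is known to be a critical value of an explicit functional, and we determine which one. Call a critical point stable if it satisfies a de Almeida--Thouless inequality at every level, and a Maxwell inequality at each jump and at both ends of its path. These are finite-dimensional inequalities for a single spin. We prove that the limit free energy is the least stable critical value. More precisely, a critical point is stable if and only if its value is the constrained free energy of the spin law that it predicts. When the covariance function is convex, a critical point gives the limit free energy if and only if it is stable.
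\end{abstract}
\maketitle

\section{Introduction}

\subsection*{The model}
Let $\B$ be the closed unit ball of $\R^D$, let $\cP(\B)$ be the set of probability measures on $\B$, and fix $\mu\in\cP(\B)$. A configuration is a matrix $\sigma\in\R^{D\times N}$ with columns in $\B$. We use the entrywise scalar product $a\cdot b$ and its norm $|a|$. The Hamiltonian $H_N$ is a centered Gaussian field with
\[
 \E H_N(\sigma)H_N(\tau)=N\xi(\sigma\tau\T/N),
\]
where $\xi$ is given by an everywhere absolutely convergent power series and $\xi(0)=0$. No convexity is required of $\xi$.

Let $S^D$ denote the symmetric $D$-by-$D$ matrices, $S^D_+$ the positive semidefinite ones, and $\preceq$ the associated order. Derivatives of $\xi$ are taken on $S^D$. Let $\cQ$ be the set of bounded, right-continuous, increasing paths $q:[0,1)\to S^D_+$, and put $q(1):=q(1-)$. Let $\mathfrak R$ be the Ruelle probability cascade whose overlap $\alpha\wedge\alpha'$ is uniform on $[0,1]$. Let $W^q(\alpha)\in\R^{D\times N}$ have independent centered Gaussian columns with covariance $q(\alpha\wedge\alpha')$; see \cite[Section 4]{CM}. For $t\ge0$ and $q\in\cQ$, the enriched free energy is
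\begin{equation}\label{eq:F}
 \bar F_N(t,q):=-\frac1N\E\log\iint e^{\sqrt{2t}H_N(\sigma)-tN\xi(\sigma\sigma\T/N)+\sqrt2W^q(\alpha)\cdot\sigma-q(1)\cdot\sigma\sigma\T}\mu^{\otimes N}(\mathrm d\sigma)\,\mathfrak R(\mathrm d\alpha).
\end{equation}
The original model corresponds to $q=0$.

For a nonzero finite measure $\rho$ on $\B$, let $\psi_\rho(q)$ be the value of \eqref{eq:F} for $N=1$ and $t=0$, with $\rho$ in place of $\mu$. The law of $\sigma$ under the corresponding Gibbs measure, averaged over all the randomness, is called the \textbf{spin law} of $(\rho,q)$. Define
\[
 \sJ_{t,q}(q',p):=\psi_\mu(q')+\ip{q-q'}{p}+t\int_0^1\xi(p(s))\dd s.
\]
A pair $(q',p)\in\cQ^2$ is a \textbf{critical point} of $\sJ_{t,q}$ if
\begin{equation}\label{eq:crit}
 p=\partial\psi_\mu(q')\qquad\text{and}\qquad q'=q+t\nabla\xi(p),
\end{equation}
where $\partial$ is the $L^2$ derivative in the path. These are the equations produced by the replica method. By \cite{CM,Ho}, $\bar F_N(t,q)$ converges to the value of $\sJ_{t,q}$ at some critical point. There are in general many critical points, and these results do not say which one to take.

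Chen, Ho and Issa \cite[Theorem 1.1]{CHI} described the limit in another way:
\begin{equation}\label{eq:CHI}
 \lim_{N\to\infty}\bar F_N(t,q)=\min_{\nu}\{\Ent(\nu\mid\mu)+f^\nu(t,q)\}.
\end{equation}
Here $\nu$ ranges over probability measures, $\Ent$ is the relative entropy, and $f^\nu$ is the viscosity solution of $\partial_tf=\int_0^1\xi(\partial f)$ started from
\[
 \varphi^\nu(q):=\sup_{h\text{ bounded}}\Bigl\{\psi_{e^h\nu}(q)+\int h\dd\nu\Bigr\}.
\]
When $\mu$ has finite support, $\Ent(\nu\mid\mu)+f^\nu$ is the limit free energy of the configurations with empirical measure $\nu$. We call it the constrained free energy for every $\mu$.

\subsection*{The main result}
We give a test that decides whether a solution of \eqref{eq:crit} is relevant. The test uses only one-spin quantities computed from that solution, which we now define.

Fix $\rho\in\cP(\B)$ and $q\in\cQ$. The \textbf{gap} of $q$ at level $s\in[0,1]$ is
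\[
 \Gap_s(q):=\{y\in S^D_+:\ q(r)\preceq y\text{ for }0\le r<s,\ \text{ and }y\preceq q(r)\text{ for }s\le r<1\}.
\]
For $0<s<1$, this is the order interval between $q(s-)$ and $q(s)$. At the two ends, it is $\{0\preceq y\preceq q(0)\}$ and $\{y\succeq q(1)\}$. The \textbf{edges} of the gap are $q(s-)$, if $s>0$, and $q(s)$, if $s<1$. For $y\in\Gap_s(q)$ and $x\in\R^D$, put
\begin{equation}\label{eq:u}
 u_{s,y}(x):=-\psi_{e^{x\cdot\sigma-y\cdot\sigma\sigma\T}\rho}\bigl((q-y)\mathbf 1_{[s,1)}\bigr).
\end{equation}
This is the solution of the Parisi equation at position $y$ of level $s$. Let $((Y_r)_{r<s},Y_*)$ be a centered Gaussian process in $\R^D$ with independent increments, in which $Y_r$ has covariance $2q(r)$ and the final value $Y_*$ has covariance $2y$. The law of the Parisi diffusion at $(s,y)$ is given by
\begin{equation}\label{eq:E}
 \sE_{s,y}[\phi]:=\E\Bigl[\phi(Y_*)\exp\Bigl(s\,u_{s,y}(Y_*)-\int_0^su_{r,q(r)}(Y_r)\dd r\Bigr)\Bigr].
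\end{equation}
The \textbf{overlap} $P(s,y)\in S^D_+$ and the \textbf{replicon operator} $R(s,y):S^D\to S^D$ of $(\rho,q)$ are
\[
 P(s,y):=\sE_{s,y}\bigl[\nabla u_{s,y}\nabla u_{s,y}\T\bigr],\qquad
 R(s,y)c:=2\,\sE_{s,y}\bigl[\nabla^2u_{s,y}\,c\,\nabla^2u_{s,y}\bigr].
\]
We will see that $\partial\psi_\rho(q)(s)=P(s,q(s))$. Finally, let $\Xi(a,b):=\xi(a)-\xi(b)-\nabla\xi(b)\cdot(a-b)$.

\begin{definition}[Stability]
Let $(q',p)$ be a critical point of $\sJ_{t,q}$, and let $P$ and $R$ be those of $(\mu,q')$. The critical point is \textbf{stable} if it satisfies the following two conditions.
\begin{itemize}
\item[(AT)] For every $s\in[0,1)$, the operator $R_s:=R(s,q'(s))$ satisfies
\[
 t\,R_s\,\nabla^2\xi(p(s))\,R_s\preceq R_s
\]
as quadratic forms on $S^D$.
\item[(M)] For every $s\in[0,1]$, every $y\in\Gap_s(q')$, and every edge $y_0$ of this gap,
\begin{equation}\label{eq:M}
 t\,\Xi\bigl(P(s,y),P(s,y_0)\bigr)\le\int_0^1(y-y_0)\cdot\bigl(P(s,y)-P(s,y_0+\lambda(y-y_0))\bigr)\dd\lambda.
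\end{equation}
\end{itemize}
\end{definition}

Condition (AT) is the de Almeida--Thouless condition \cite{AT}. Condition (M) is empty except at $s=0$, at $s=1$, and at the jumps of $q'$. If $q'$ jumps at a continuity point of $q$, then applying (M) at both edges gives Maxwell's equal-area rule for the position of the jump.

\begin{theorem}[Selection principle]\label{thm:main}
For every $\mu\in\cP(\B)$, $t\ge0$ and $q\in\cQ$,
\[
 \lim_{N\to\infty}\bar F_N(t,q)=\min\bigl\{\sJ_{t,q}(q',p):\ (q',p)\text{ is a stable critical point of }\sJ_{t,q}\bigr\}.
\]
In particular, stable critical points exist and the minimum is attained.
\end{theorem}

The next theorem is the main step. It also gives a meaning to the stable critical points that are not selected.

\begin{theorem}\label{thm:criterion}
Let $\mu\in\cP(\B)$, $t\ge0$ and $q\in\cQ$. Let $(q',p)$ be a critical point of $\sJ_{t,q}$, and let $\nu$ be the spin law of $(\mu,q')$. Then
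\[
 \sJ_{t,q}(q',p)\le\Ent(\nu\mid\mu)+f^\nu(t,q),
\]
with equality if and only if $(q',p)$ is stable.
\end{theorem}

\begin{corollary}\label{cor:convex}
In the same setting, suppose that $\xi$ is convex on $S^D_+$. Then a critical point satisfies $\sJ_{t,q}(q',p)=\lim_N\bar F_N(t,q)$ if and only if it is stable.
\end{corollary}

Thus, once the spin law is fixed, a solution that passes a test at each level separately is globally optimal. Neither the stability requirement nor the minimum can be removed from Theorem~\ref{thm:main}; see Section~\ref{sec:examples}. We do not bound the number of stable critical points, and we make no claim about the Hamilton--Jacobi conjecture of \cite{Mo}.

\subsection*{Background and related works}
For scalar Ising spins, the Parisi functional is strictly convex in the overlap distribution \cite{AC}. First-order conditions in that variable therefore characterize the Parisi measure \cite{TaM,JT,WKC}, and this criterion underlies much of the rigorous work on phase diagrams. For vector spins, the laws of increasing matrix paths do not form a convex set, so this reasoning is not available even when $\xi$ is convex and the Parisi formula of \cite{PanV} applies. Corollary~\ref{cor:convex} provides a criterion in that case.

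For non-convex $\xi$, the representation by a critical point is due to Chen and Mourrat \cite{CM}, under a convergence assumption that Ho removed \cite{Ho}. The choice among critical points is pointed out as an unresolved issue in the introductions of \cite{CIM,CHI}. Variational formulas of Hopf type are known for multi-species Ising models \cite{CIM,BM} and for spherical models \cite{CMs,Cs}. Like \eqref{eq:CHI}, they determine the limit through a global problem on the space of paths. To our knowledge, no level-by-level test as in Theorems~\ref{thm:main} and~\ref{thm:criterion} was known for general vector spins.

Our proof depends on \cite{CHI} in an essential way. The decomposition by empirical measure comes from there, and so does the fact that $f^\nu$ is a limit of free energies. We also need the convexity of $\varphi^\nu$. Convexity properties of this kind are behind the Hopf formulas just mentioned, and a related one appears in \cite{EA} for the Edwards--Anderson model. We include a proof that covers every $\nu$. It combines the log-concavity of the disorder given one configuration, brought to light by Aronow and Lopatto \cite{AL}, with the $L^2$ approach to the Brascamp--Lieb inequality \cite{BL} as presented in \cite{CFM}.

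Three other ideas are borrowed. The sign of the nonlocal term in Proposition~\ref{prop:hessian} is a matrix form of the convexity in \cite{AC}; see also \cite{Cp}. Showing that the error vanishes along Guerra's interpolation is the plan of Talagrand's proof of the Parisi formula \cite{Ta}. Condition (M) is an analogue of the Weierstrass condition in the calculus of variations, and it is derived from needle variations in the classical way.

\subsection*{Proof strategy and organization}
Section~\ref{sec:basic} collects properties of $P$ and $R$. In Section~\ref{sec:second}, we show that the Hessian of $\varphi^\nu$ lies between $0$ and multiplication by $R$, and that it differs from the latter by an operator with a bounded kernel. In Section~\ref{sec:constrained}, we write $f^\nu$ as a maximum, which makes it convex. As a limit of free energies it is also semi-concave, so it has no corner along any segment.

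Theorem~\ref{thm:criterion} is proved in Section~\ref{sec:stability}. We follow the characteristic line of a stable critical point, and consider the last time at which this point is a maximizer. A distant competitor cannot take over at that time, since this would create a corner. A nearby competitor differs from our point by a uniformly small part and by narrow spikes. Condition (AT) makes the first part negligible, and condition (M) makes the spikes unfavorable. Section~\ref{sec:selection} carries out the minimization over $\nu$ and gives examples.

\section{One-spin quantities and basic properties}\label{sec:basic}

Convergence of paths means convergence in $L^1$ of a uniformly bounded sequence. It implies convergence at every continuity point of the limit in $(0,1)$. By Helly's theorem, bounded subsets of $\cQ$ are relatively compact. We give $\cP(\B)$ the weak topology. Constants $C$ depend only on $D$, $\xi$, $t$ and a bound on the paths involved.

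A path $q$ is \textbf{nondegenerate} if $s\mapsto q(s)-\varepsilon(1+s)I_D$ belongs to $\cQ$ for some $\varepsilon>0$. In this case, $q+a\kappa\in\cQ$ for every smooth $\kappa:[0,1]\to S^D$ and all small $|a|$. A path is \textbf{regular} if it is nondegenerate and smooth on $[0,1]$. Every path in $\cQ$ is a limit of regular paths.

\subsection{Results from earlier work}
Besides \eqref{eq:CHI}, we use the following facts.
\begin{itemize}
\item[(K1)] The function $\psi_\rho$ is $1$-Lipschitz in $L^1$ and differentiable. Its derivative belongs to $\cQ$, is bounded by $1$, and is continuous in $q$ \cite[Lemma 2.1]{CHI}.
\item[(K2)] The function $\varphi^\nu=f^\nu(0,\cdot)$ is $1$-Lipschitz in $L^1$ and vanishes at $0$. For bounded $t$ and $q$, the map $(\nu,t,q)\mapsto f^\nu(t,q)$ is Lipschitz, with the Wasserstein distance on $\nu$ and the $L^1$ distance on $q$ \cite[Lemma 2.2, Section 5.1, Proposition 6.1]{CHI}.
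\item[(K3)] Let $\nu$ have finite support, and let $\nu_N\to\nu$ be empirical measures of $N$ points in this support. If $\mu^{\otimes N}$ is replaced in \eqref{eq:F} by the uniform measure on configurations with empirical measure $\nu_N$, the free energy converges to $f^\nu(t,q)$ \cite[Theorem 5.7]{CHI}.
\item[(K4)] There are finitely supported $\mu_n\to\mu$ whose limit free energies converge to that of $\mu$, uniformly over bounded $t$ and $q$ \cite[Section 6]{CHI}.
\item[(K5)] The map $\nabla\xi$ sends $S^D_+$ into itself and is increasing there \cite{CM}.
\item[(K6)] If $\varphi^\nu$ is convex, then the Hopf formula holds \cite[Theorem 4.7]{CX}:
\[
 f^\nu(t,q)=\sup_{p\in\cQ}\inf_{q'\in\cQ}\Bigl\{\varphi^\nu(q')+\ip{q-q'}{p}+t\int_0^1\xi(p)\Bigr\}.
\]
The other hypotheses of that theorem are checked in \cite[Lemma 2.2]{CHI}.
\end{itemize}
We also use the standard recursion for step paths \cite[Chapter 2]{Pan}. Suppose that $q=q_l$ on $[s_l,s_{l+1})$, where $0=s_0<\dots<s_{L+1}=1$. Put $T_{s,d}u(x):=s^{-1}\log\E e^{su(x+\sqrt{2d}z)}$ with $z$ standard Gaussian, and read this as $\E u(x+\sqrt{2d}z)$ if $s=0$. Then
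\begin{equation}\label{eq:recursion}
 \psi_\rho(q)=-T_{s_0,q_0}T_{s_1,q_1-q_0}\cdots T_{s_L,q_L-q_{L-1}}u_{1,q_L}(0).
\end{equation}

\subsection{Parisi representation and derivative identities}\label{sec:parisi}
Let $\rho\in\cP(\B)$ and let $q$ be regular. Then $\Phi(s,x):=u_{s,q(s)}(x)$ solves
\[
 -\partial_s\Phi=\dot q\cdot\bigl(\nabla^2\Phi+s\nabla\Phi\nabla\Phi\T\bigr),\qquad
 \Phi(1,x)=\log\int e^{x\cdot\sigma-q(1)\cdot\sigma\sigma\T}\rho(\mathrm d\sigma).
\]
Its spatial derivatives are bounded, and the equation may be differentiated in smooth parameters; see \cite[Section 4]{CM2} and \cite[Section 3.1]{CHI}. We write $\langle\cdot\rangle_x$ and $\Var_x$ for the mean and the variance under the Gibbs measure in $\Phi(1,x)$. Put $M:=\nabla\Phi$ and $K:=\nabla^2\Phi$, and let
\[
 \mathrm dX_s=2s\,\dot q(s)M(s,X_s)\dd s+\sqrt{2\dot q(s)}\dd B_s,\qquad X_0=\sqrt{2q(0)}\,z.
\]
Then $\psi_\rho(q)=-\E\Phi(0,X_0)$. By Girsanov's theorem and It\^o's formula for $r\Phi(r,Y_r)$, the law of $X_s$ is $\sE_{s,q(s)}$.

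For $c\in S^D$, let $A_c:=c\cdot\nabla^2+2s\,(cM)\cdot\nabla$. The generator of $(s,X_s)$ is $\cL:=\partial_s+A_{\dot q}$. Differentiating the equation in $x$ gives
\begin{equation}\label{eq:L}
 \cL M=0,\qquad \cL K=-2sK\dot qK,\qquad \cL(MM\T)=2K\dot qK.
\end{equation}
Now replace $(q,\rho)$ by $(q+\lambda\kappa,e^{\lambda k}\rho)$, with $\kappa$ smooth and $k$ bounded, and put
\[
 \Psi:=\partial_\lambda\Phi+\kappa\cdot(K+sMM\T).
\]
We have $\cL\partial_\lambda\Phi=-\dot\kappa\cdot(K+sMM\T)$, and $\cL(K+sMM\T)=MM\T$ by \eqref{eq:L}. Therefore,
\begin{equation}\label{eq:Psi}
 \cL\Psi=M\cdot\kappa M,\qquad\Psi(1,x)=\langle k\rangle_x.
\end{equation}
The variation of the law of $X_0$ contributes $\kappa(0)\cdot K$, so that
\begin{equation}\label{eq:first}
 \partial_\lambda\psi=-\E\Psi(0,X_0)=\int_0^1\kappa(s)\cdot P(s,q(s))\dd s-\E\langle k\rangle_{X_1}.
\end{equation}

\begin{lemma}\label{lem:PR}
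The following statements hold for $\rho\in\cP(\B)$ and $q\in\cQ$.
\begin{enumerate}
\item For each $Q$, the set of $(\rho,q,s,y)$ with $y\in\Gap_s(q)$ and $|q|_{L^\infty},|y|\le Q$ is compact, and $P$, $R$ and the spin law are continuous on it. The operator $R$ is symmetric and positive semidefinite.
\item The path $p:=\partial\psi_\rho(q)$ is given by $p(s)=P(s,q(s))$.
\item If $y\in\Gap_s(q)$, $y_0$ is an edge, and $y_\lambda:=y_0+\lambda(y-y_0)$, then $\frac{\mathrm d}{\mathrm d\lambda}P(s,y_\lambda)=R(s,y_\lambda)(y-y_0)$.
\item For almost every $s$, we have $\dot p(s)=R(s,q(s))\dot q(s)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Proof of (1):} The condition $y\in\Gap_s(q)$ is closed, which gives compactness. By \eqref{eq:recursion} and (K1), $\psi_\rho(q)$ is jointly continuous. Hence $u_{s,y}(x)$ is continuous in all its arguments. Its derivatives in $x$ are averaged cumulants of $\sigma$, so they are bounded by constants depending only on their order and on $D$. It follows that $\nabla u$ and $\nabla^2u$ are continuous as well. Moreover, $|\nabla u|\le1$ and $0\preceq\nabla^2u\preceq I_D$, which gives the assertion about $R$.

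Consider the Gaussian element $(Y\mathbf 1_{[0,s)},Y_*)$ of $L^2([0,1];\R^D)\times\R^D$. Along a convergent sequence of parameters, its covariance operator converges weakly and the trace of this operator converges. Hence its law converges. The exponent in \eqref{eq:E} is a uniformly Lipschitz function of this element, and it converges pointwise. Gaussian tails give uniform integrability, so $P$ and $R$ are continuous. For continuous $k$, the integral of $-k$ against the spin law is the derivative at $0$ of the concave function $\lambda\mapsto\psi_{e^{\lambda k}\rho}(q)$. It is therefore continuous in $(\rho,q)$.

\step{Proof of (2):} For regular $q$, this is \eqref{eq:first}. The general case follows from (1), (K1) and right-continuity.

\step{Proof of (3):} Put $c:=y-y_0$, and note that $c$ or $-c$ is in $S^D_+$. For $y'\preceq y''$ in the gap, we have $u_{s,y'}=T_{s,y''-y'}u_{s,y''}$. This follows from \eqref{eq:recursion} by approximation if $s<1$, and from a Gaussian integral if $s=1$. So $u:=u_{s,y_\lambda}$ solves $\partial_\lambda u=-c\cdot(\nabla^2u+s\nabla u\nabla u\T)$. Differentiating \eqref{eq:E} then gives
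\[
 \frac{\mathrm d}{\mathrm d\lambda}\sE_{s,y_\lambda}[\phi]=\sE_{s,y_\lambda}\bigl[(\partial_\lambda+c\cdot\nabla^2+2s\,(c\nabla u)\cdot\nabla)\phi\bigr].
\]
The operator on the right annihilates $\nabla u$, so it maps $\nabla u\nabla u\T$ to $2\nabla^2u\,c\,\nabla^2u$.

\step{Proof of (4):} Let $q_n\to q$ be regular, with replicon operators $R_n$. If $0<s<s'<1$ are continuity points of $q$, then \eqref{eq:L} and (1) give
\[
 p(s')-p(s)=\lim_{n\to\infty}\int_s^{s'}R_n(r,q_n(r))\dot q_n(r)\dd r.
\]
As $n\to\infty$ and then $s'\downarrow s$, the operator in the integral tends to $R(s,q(s))$ uniformly in $r$. Also, $\int_s^{s'}|\dot q_n|\le\tr(q_n(s')-q_n(s))$. This proves the identity wherever the increasing paths $p$ and $q$ are both differentiable.
\end{proof}

\begin{lemma}\label{lem:AT}
If $q$ is nondegenerate, then for any reference measure in $\cP(\B)$, every critical point of $\sJ_{t,q}$ satisfies \textup{(AT)}.
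\end{lemma}

\begin{proof}
The linear map $U:=t\nabla^2\xi(p(s))R_s$ preserves $S^D_+$, by (K5) and the definition of $R$. By \eqref{eq:crit} and Lemma~\ref{lem:PR}(4), we have $\dot q'=\dot q+U\dot q'$ for almost every $s$. So $\dot q'$ is positive definite and $U\dot q'\preceq\dot q'$. Thus $U$ preserves the bounded neighborhood $\{-\dot q'\preceq c\preceq\dot q'\}$ of the origin, and its spectral radius is at most $1$. The symmetric operator $tR_s^{1/2}\nabla^2\xi(p(s))R_s^{1/2}$ has the same nonzero eigenvalues. This proves (AT) for almost every $s$, and right-continuity gives it for every $s$.
\end{proof}

\subsection{Prescribing the spin law}

\begin{lemma}\label{lem:rho}
For $\nu\in\cP(\B)$ and $q\in\cQ$, there is a unique $\rho=\rho(\nu,q)\in\cP(\B)$ such that $(\rho,q)$ has spin law $\nu$, and it is continuous in $(\nu,q)$. The function $h=\log(\mathrm d\rho/\mathrm d\nu)$ is bounded by $C$. Up to constants and null sets, it is the only maximizer in the definition of $\varphi^\nu(q)$. In particular,
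\begin{equation}\label{eq:phi-psi}
 \varphi^\nu(q)=\psi_\rho(q)-\Ent(\nu\mid\rho).
\end{equation}
\end{lemma}

\begin{proof}
For regular $q$, \eqref{eq:E} and \eqref{eq:first} show that the spin law has density
\[
 \E\exp\Bigl(Y_*\cdot\sigma-q(1)\cdot\sigma\sigma\T-\int_0^1\Phi(r,Y_r)\dd r\Bigr)
\]
with respect to $\rho$. Since $|\Phi(r,x)|\le|x|+C$, the spin law lies between $C^{-1}\rho$ and $C\rho$. By continuity, this holds for all $q\in\cQ$.

The second derivative of $h\mapsto\psi_{e^h\nu}(q)+\int h\dd\nu$ is minus an averaged Gibbs variance, so this map is strictly concave modulo constants and null sets. It is stationary exactly when $(e^h\nu,q)$ has spin law $\nu$. This proves uniqueness and the assertions about $h$. If $\nu$ has finite support, the map is coercive modulo constants, so $\rho$ exists. Existence in general, and continuity, follow from the compactness of $\cP(\B)$ and Lemma~\ref{lem:PR}(1).
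\end{proof}

We write $\partial\varphi^\nu(q)$ for $\partial\psi_\rho(q)$ evaluated at $\rho=\rho(\nu,q)$. This path is continuous in $(\nu,q)$, and the notation is justified by Proposition~\ref{prop:hessian}.

\section{Second variation of the constrained initial condition}\label{sec:second}

\subsection{Convexity}

\begin{lemma}\label{lem:poincare}
Let $x=(z,g)$, where $z$ is a standard Gaussian vector and $g$ is an independent vector with a smooth, positive, log-concave density. Let $\Omega$ be a finite set, and let $a_\omega$, $w_\omega$ be vectors and $c_\omega$ real numbers indexed by $\Omega$. Let $\langle\cdot\rangle$ be the average over $\omega\in\Omega$ with weights proportional to $\exp(a_\omega\cdot x+c_\omega)$. Then $V(\omega,x):=w_\omega\cdot z$ satisfies
\[
 \min_{k:\Omega\to\R}\E\bigl\langle(V+k-\langle V+k\rangle)^2\bigr\rangle\le\E\bigl\langle|w-\langle w\rangle|^2\bigr\rangle.
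\]
\end{lemma}

\begin{proof}
Let $e^{-U}$ be the density of $x$, let $\zeta:=a-\langle a\rangle$, and let $\|\cdot\|$ be the norm of $L^2(\E\langle\cdot\rangle)$. Let $\mathcal H$ be the subspace of functions $F$ with $\langle F\rangle=0$. For smooth $F$, put $\Gamma F:=\nabla F-\langle\nabla F\rangle$. The adjoint of $\nabla$ is $\delta Y:=Y\cdot(\nabla U-\zeta)-\operatorname{div}Y$.

\step{Step 1: A Bochner inequality.}
Let $F$ be smooth with compact support, and let $Y:=\Gamma F$. Differentiating $\langle Y\rangle=0$ gives $\langle\partial_jY_i\rangle=-\langle Y_i\zeta_j\rangle$. In particular, $\delta Y\in\mathcal H$. For fixed $\omega$, the negative logarithm of the joint density has Hessian $\nabla^2U+\langle\zeta\zeta\T\rangle$. Two integrations by parts therefore give
\[
 \|\delta Y\|^2=\E\bigl\langle Y\cdot\nabla^2U\,Y+(Y^1\cdot\zeta^2)^2+\tr(\nabla Y\,\nabla Y)\bigr\rangle,
\]
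where superscripts denote independent replicas of $\omega$. The matrix $\nabla Y-\langle\nabla Y\rangle=\nabla^2F-\langle\nabla^2F\rangle$ is symmetric. Hence
\[
 \langle\tr(\nabla Y\,\nabla Y)\rangle\ge\tr\bigl(\langle\nabla Y\rangle^2\bigr)=\bigl\langle(Y^1\cdot\zeta^2)(Y^2\cdot\zeta^1)\bigr\rangle\ge-\bigl\langle(Y^1\cdot\zeta^2)^2\bigr\rangle.
\]
It follows that $\|\delta Y\|\ge\|Y_z\|$, where $Y_z$ is the $z$-component of $Y$. Consequently,
\begin{equation}\label{eq:dual}
 |\E\langle V\,\delta Y\rangle|=|\E\langle(w-\langle w\rangle)\cdot Y_z\rangle|\le\|w-\langle w\rangle\|\,\|\delta Y\|.
\end{equation}

\step{Step 2: Duality.}
Suppose that $F_0\in\mathcal H$ is orthogonal to all the functions $\delta\Gamma F$ of Step 1. Elements of $\mathcal H$ are sections of a smooth vector bundle over $x$, and on them $\Gamma F=\nabla F+\langle F\zeta\rangle$. So $\delta\Gamma$ is a formally self-adjoint operator with smooth coefficients and principal part $-\Delta$, and $F_0$ is smooth by elliptic regularity. For a smooth cutoff $\chi(x)$, we have $\Gamma(\chi F_0)=\chi\Gamma F_0+F_0\nabla\chi$. Taking $F=\chi^2F_0$ gives $\|\Gamma(\chi F_0)\|=\|F_0\nabla\chi\|$. Letting $\chi\uparrow1$ with $\sup|\nabla\chi|\to0$, we obtain $\Gamma F_0=0$. Thus $\nabla F_0$ does not depend on $\omega$, and $F_0=k-\langle k\rangle$ for some $k:\Omega\to\R$.

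The projection of $V-\langle V\rangle$ on the closure of the functions $\delta\Gamma F$ is therefore of the form $V+k-\langle V+k\rangle$. By \eqref{eq:dual}, its norm is at most $\|w-\langle w\rangle\|$.
\end{proof}

\begin{proposition}\label{prop:convex}
For every $\nu\in\cP(\B)$, the function $\varphi^\nu$ is convex.
\end{proposition}

\begin{proof}
By (K2), we may assume that $\nu$ has finite support, and consider $q^\theta:=(1-\theta)q^0+\theta q^1$ for step paths $q^0,q^1$ with common levels $0=s_0<\dots<s_L<1$. We approximate the cascade by a finite tree, as in the study of the generalized random energy model \cite{BK}.

\step{Step 1: A finite tree.}
Let $\alpha$ range over $\prod_{l=1}^L\{1,\dots,n_l\}$, and let $\alpha|l$ be its ancestor at depth $l$. Attach to each vertex independent standard Gaussian vectors $z^0,z^1$ and a variable $g$ with the Gumbel density $\exp(-g-e^{-g})$, which is log-concave. With $q^i_{-1}:=0$, put
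\begin{gather*}
 X^i(\sigma,\alpha):=\sum_{l=0}^L\sigma\cdot\sqrt{2(q^i_l-q^i_{l-1})}\,z^i_{\alpha|l}=:a^i_{\sigma,\alpha}\cdot z^i,\\
 \Lambda(\theta,h):=\E\log\sum_\alpha\int\exp\Bigl(\sqrt{1-\theta}X^0+\sqrt\theta X^1+\sum_{l=1}^L\frac{g_{\alpha|l}-\log n_l}{s_l}+h(\sigma)\Bigr)\nu(\mathrm d\sigma).
\end{gather*}
Fix $\theta\in(0,1)$ and $h$. Let $V=w\cdot z$ and $V'$ be the first and second derivatives of the exponent in $\theta$. Gaussian integration by parts gives
\[
 -\E\langle V'\rangle=\frac{\E\langle|a^0-\langle a^0\rangle|^2\rangle}{4(1-\theta)}+\frac{\E\langle|a^1-\langle a^1\rangle|^2\rangle}{4\theta}=\E\langle|w-\langle w\rangle|^2\rangle.
\]
Let $k(\sigma,\alpha)$ be a minimizer in Lemma~\ref{lem:poincare}. The minimized quantity is convex in $k$. It is also invariant under the automorphisms of the tree, which act transitively on the leaves. By averaging, we may take $k=k(\sigma)$. Then
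\[
 \frac{\mathrm d^2}{\mathrm d\tau^2}\Lambda(\theta+\tau,h+\tau k)\Big|_{\tau=0}=\E\bigl\langle(V+k-\langle V+k\rangle)^2\bigr\rangle+\E\langle V'\rangle\le0.
\]
Choosing $h$ optimal, we see that the continuous function $\theta\mapsto\max_h\{\int h\dd\nu-\Lambda(\theta,h)\}$ is touched from below at each point by a smooth function with nonnegative second derivative there. It is therefore convex.

\step{Step 2: Passage to the cascade.}
Let $s\in(0,1)$, and let $A_1,A_2,\dots$ be independent copies of an integrable variable $A$ with $\E e^{sA}<\infty$. Put $S_n:=\sum_{i\le n}\exp(A_i+(g_i-\log n)/s)$, with independent Gumbel variables $g_i$. Then $\E e^{-\lambda S_n}=(1-\phi_n(\lambda)/n)^n$, where
\[
 \phi_n(\lambda):=\E\int_0^\infty e^{-v/n}\bigl(1-\exp(-\lambda e^Av^{-1/s})\bigr)\dd v\ \uparrow\ c_s\lambda^s\,\E e^{sA}
\]
for a constant $c_s\in(0,\infty)$. So $\log S_n$ converges in law to $s^{-1}\log\E e^{sA}+\log S$, where $S$ has a fixed positive stable law with finite moments of all orders below $s$. The sequence $\log S_n$ is uniformly integrable. Indeed, the bound on $\phi_n$ gives $\mathbb P(\log S_n>v)=O(e^{-sv})$ uniformly in $n$, and the term with the largest $g_i$ has the law of $e^{A_1+g_1/s}$.

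Apply this to the last generation of the tree, conditionally on the others, and let $n_L\to\infty$. The logarithm in $\Lambda$ is a Lipschitz function of finitely many subtree log-partition functions, each Lipschitz in its incoming field, so the expectation converges. Repeat with $n_{L-1},\dots,n_1$; the moment condition holds because $s_{l-1}<s_l$. By \eqref{eq:recursion}, $\Lambda(\theta,h)$ tends to $-\psi_{\exp(h+q^\theta(1)\cdot\sigma\sigma\T)\nu}(q^\theta)$ plus a constant that depends only on the levels. At each stage, the function to be maximized is concave in $h$ and coercive modulo constants, so the maxima converge. Hence $\theta\mapsto\varphi^\nu(q^\theta)-q^\theta(1)\cdot\int\sigma\sigma\T\dd\nu$ is convex, and its last term is affine.
\end{proof}

\subsection{The local and nonlocal parts of the Hessian}

\begin{proposition}\label{prop:hessian}
Let $\nu\in\cP(\B)$ and $q_0,q_1\in\cQ$. Put $\kappa:=q_1-q_0$, $q_\lambda:=q_0+\lambda\kappa$ and $p_\lambda:=\partial\varphi^\nu(q_\lambda)$. Let $R_\lambda(s)$ be the replicon operator of $(\rho(\nu,q_\lambda),q_\lambda)$ at $(s,q_\lambda(s))$, and let $R_\lambda$ act on $L^2([0,1];S^D)$ pointwise. There is a measurable family of symmetric integral operators $\cN_\lambda$, with kernels bounded by $C$, such that $0\preceq\cN_\lambda\preceq R_\lambda$ and
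\begin{equation}\label{eq:hessian}
 \varphi^\nu(q_\lambda)-\varphi^\nu(q_0)=\int_0^\lambda\ip{\kappa}{p_{\lambda'}}\dd\lambda',\qquad
 p_\lambda-p_0=\int_0^\lambda(R_{\lambda'}-\cN_{\lambda'})\kappa\dd\lambda'.
\end{equation}
Moreover, among measures with a given finite support, $\nu\mapsto\partial\varphi^\nu(q)\in L^2$ is locally Lipschitz, uniformly over bounded $q$.
\end{proposition}

\begin{proof}
In the first three steps, $\nu$ has finite support and the paths are regular. We use the notation of Section~\ref{sec:parisi}, for an arbitrary smooth direction $(\kappa,k)$.

\step{Step 1: The second variation of $\psi$.}
Put $v:=\nabla\Psi$ and $\cD:=\partial_\lambda+A_\kappa$. The definition of $\Psi$ gives $\cD M=v$. We claim that
\begin{equation}\label{eq:commutator}
 [\cD,\cL]=2s\,(\dot qv)\cdot\nabla-2(\kappa M)\cdot\nabla.
\end{equation}
Indeed, let $\gamma_c:=s\,c\cdot(K+sMM\T)$. The operators $A_c+\gamma_c=e^{-s\Phi}(c\cdot\nabla^2)e^{s\Phi}$ commute with each other, and each $A_c$ annihilates constants. This gives the first of the identities
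\begin{align*}
 [A_\kappa,A_{\dot q}]&=2(\dot q\nabla\gamma_\kappa)\cdot\nabla-2(\kappa\nabla\gamma_{\dot q})\cdot\nabla,\\
 [\partial_\lambda,A_{\dot q}]&=A_{\dot\kappa}+2s\,(\dot q\,\partial_\lambda M)\cdot\nabla,\\
 [\partial_s,A_\kappa]&=A_{\dot\kappa}+2(\kappa M)\cdot\nabla+2s\,(\kappa\,\partial_sM)\cdot\nabla.
\end{align*}
Since $\gamma_{\dot q}=-s\partial_s\Phi$ and $\gamma_\kappa=s(\Psi-\partial_\lambda\Phi)$, adding the first two and subtracting the third proves \eqref{eq:commutator}.

Applying $\cD$ to \eqref{eq:Psi} yields
\[
 \cL\cD\Psi=2\tr(\kappa K\kappa K)+4v\cdot\kappa M-2s\,v\cdot\dot qv,\qquad\cD\Psi(1,x)=\Var_x(k).
\]
For the terminal value, note that $A_\kappa\langle k\rangle_x$ is the covariance of $k$ and $\kappa(1)\cdot\sigma\sigma\T$, which cancels the variation of the self-overlap correction. By \eqref{eq:first}, $\partial_\lambda^2\psi=-\E\cD\Psi(0,X_0)$. Hence
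\begin{equation}\label{eq:second}
 \begin{aligned}
 \partial_\lambda^2\psi&=\int_0^1\kappa(s)\cdot R(s,q(s))\kappa(s)\dd s-\mathsf N(\kappa,k),\\
 \mathsf N(\kappa,k)&:=\E\Var_{X_1}(k)+\E\int_0^1(2s\,v\cdot\dot qv-4v\cdot\kappa M)(s,X_s)\dd s.
 \end{aligned}
\end{equation}

\step{Step 2: The sign and size of $\mathsf N$.}
Differentiating \eqref{eq:Psi} in $x$ gives
\begin{equation}\label{eq:v}
 \cL v=2K\kappa M-2sK\dot qv.
\end{equation}
Along the diffusion, let $a$ solve the linear equation $\dot a=s\dot q(Ka+v)-2\kappa M$ with $a_0=0$. By \eqref{eq:L} and \eqref{eq:v}, the drift of $a\cdot Ka+2a\cdot v$ is
\[
 2\dot a\cdot(Ka+v)-2s\,Ka\cdot\dot qKa+4Ka\cdot\kappa M-4s\,Ka\cdot\dot qv=2s\,v\cdot\dot qv-4v\cdot\kappa M.
\]
At $s=1$, $K$ is the covariance matrix of $\sigma$, and $v$ is the covariance of $\sigma$ and $k$. Therefore,
\[
 \mathsf N(\kappa,k)=\E\Var_{X_1}(k+a_1\cdot\sigma)\ge0.
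\]
Since $\int_0^1|\dot q|\le\tr q(1)$, Gr\"onwall's lemma applied to \eqref{eq:v} gives $|v|\le C(|\kappa|_{L^1}+\max|k|)$. Thus
\begin{equation}\label{eq:N-bound}
 0\le\mathsf N(\kappa,k)\le C(|\kappa|_{L^1}+\max|k|)^2,\qquad\mathsf N(0,k)\ge\E\Var_{X_1}(k).
\end{equation}

\step{Step 3: Optimization of the tilt.}
By \eqref{eq:N-bound}, the Hessian of $\psi$ in the tilt is negative definite modulo constants. The implicit function theorem shows that the optimal tilt is smooth in smooth directions, that $\partial\varphi^\nu$ is the derivative of $\varphi^\nu$, and that the second derivative of $\varphi^\nu$ at $q_\lambda$ in a direction $\kappa$ is
\[
 \ip{\kappa}{R_\lambda\kappa}-\min_k\mathsf N(\kappa,k).
\]
The last term is a quadratic form with values in $[0,C|\kappa|_{L^1}^2]$. Its bilinear form is thus bounded on $L^1\times L^1$, so it is given by a bounded kernel $\cN_\lambda\succeq0$. Proposition~\ref{prop:convex} gives $\cN_\lambda\preceq R_\lambda$, and \eqref{eq:hessian} follows.

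If the masses of $\nu$ stay bounded below, so do those of $\rho(\nu,q)$, by Lemma~\ref{lem:rho}. Since $\E|X_1|\le C$, the form $\mathsf N(0,\cdot)$ is then uniformly positive definite modulo constants. So the optimal tilt is locally Lipschitz in $\nu$. By \eqref{eq:second} and \eqref{eq:N-bound}, $\partial\psi$ is Lipschitz in the tilt. This proves the last assertion for regular $q$, and hence for all $q$.

\step{Step 4: Approximation.}
Approximate $\nu$ by finitely supported measures, and $q_0,q_1$ by regular paths. By Lemmas~\ref{lem:PR} and~\ref{lem:rho}, $p_\lambda(s)$ and $R_\lambda(s)$ converge boundedly, for every $\lambda$ and almost every $s$. Along a subsequence, the kernels converge weak-$*$ in $L^\infty([0,1]^3)$. The identities \eqref{eq:hessian} pass to the limit. So do the operator inequalities, for almost every $\lambda$, and we set $\cN_\lambda=0$ for the remaining $\lambda$.
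\end{proof}

\section{The constrained free energy}\label{sec:constrained}

Fix $\nu\in\cP(\B)$. For $\tilde q\in\cQ$ and $\tilde p:=\partial\varphi^\nu(\tilde q)$, define
\[
 \sH^\nu_{t,q}(\tilde q):=\varphi^\nu(\tilde q)+\ip{q-\tilde q}{\tilde p}+t\int_0^1\xi(\tilde p).
\]
A path $q'\in\cQ$ is \textbf{$\nu$-critical} for $(t,q)$ if $q'=q+t\nabla\xi(\partial\varphi^\nu(q'))$. Equivalently, $(q',\partial\varphi^\nu(q'))$ solves \eqref{eq:crit} for the reference measure $\rho(\nu,q')$. Stability of $q'$ refers to this reference measure.

\subsection{Differentiability and maximizers}

\begin{lemma}\label{lem:corner}
The restriction of $f^\nu$ to any segment in $[0,\infty)\times\cQ$ is differentiable in the interior of the segment.
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:convex} and (K6), $f^\nu$ is a supremum of affine functions of $(t,q)$, so it is convex. Let $(t_0,q_0)$ and $(t_1,q_1)$ be the ends of the segment, and let $\Sigma:=\int\sigma\sigma\T\dd\nu$. For $a,b\in[0,1]$, put
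\[
 \Lambda(a,b):=t\xi(\Sigma)+q(1)\cdot\Sigma-f^\nu(t,q),\qquad\text{where }(t,q):=a^2(t_0,q_0)+b^2(t_1,q_1).
\]
Suppose first that $\nu$ has finite support. The self-overlap is constant on the configurations in (K3). So $\Lambda$ is a limit of functions of the form $N^{-1}\E\log\int e^{aX_0+bX_1}$, with independent Gaussian fields $X_0$ and $X_1$, and it is convex. By (K2), $\Lambda$ is convex and Lipschitz for every $\nu$. Hence $\theta\mapsto\Lambda(\sqrt{1-\theta},\sqrt\theta)$ is locally semi-convex on $(0,1)$. Along the segment, $f^\nu$ is thus both convex and locally semi-concave.
\end{proof}

\begin{lemma}\label{lem:max}
We have $f^\nu(t,q)=\max_{\cQ}\sH^\nu_{t,q}$, and there is a $\nu$-critical maximizer. If $q$ is nondegenerate, there is only one. The set of $(\nu,t,q,q')$ such that $q'$ is a $\nu$-critical maximizer for $(t,q)$ is closed.
\end{lemma}

\begin{proof}
Let $\varphi^*(p):=\sup_{\tilde q\in\cQ}\{\ip{\tilde q}{p}-\varphi^\nu(\tilde q)\}$. By (K6), $f^\nu(t,q)$ is the supremum over $p\in\cQ$ of
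\[
 O(p):=\ip qp+t\int_0^1\xi(p)-\varphi^*(p).
\]
By convexity, $O(\partial\varphi^\nu(\tilde q))=\sH^\nu_{t,q}(\tilde q)$, so $\sH^\nu_{t,q}\le f^\nu(t,q)$. The conditions that $q'$ be $\nu$-critical and that $\sH^\nu_{t,q}(q')=f^\nu(t,q)$ are closed, by (K2) and the continuity of $\partial\varphi^\nu$. Critical paths stay bounded, so it suffices to treat nondegenerate $q$.

Testing with large multiples of $p(s)\mathbf 1_{[s,1)}$ and using (K2), we see that $\varphi^*(p)<\infty$ implies $|p|_{L^\infty}\le1$. By compactness and semicontinuity, $O$ has a maximizer $p$. Put $q':=q+t\nabla\xi(p)$, which is nondegenerate by (K5). Since $\varphi^*$ is convex,
\[
 O\bigl((1-\theta)p+\theta\,\partial\varphi^\nu(q')\bigr)\ge O(p)+\theta\bigl(\varphi^\nu(q')+\varphi^*(p)-\ip{q'}{p}\bigr)-C\theta^2
\]
for $\theta\in(0,1)$. So $q'$ attains the supremum defining $\varphi^*(p)$. Varying $q'$ in smooth directions gives $p=\partial\varphi^\nu(q')$. Hence $q'$ is a $\nu$-critical maximizer.

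For any $\nu$-critical maximizer $q'$, the path $p=\partial\varphi^\nu(q')$ satisfies $f^\nu(t,q+a\kappa)\ge f^\nu(t,q)+a\ip\kappa p$ for smooth $\kappa$ and small $|a|$. By Lemma~\ref{lem:corner}, this determines $p$, and hence $q'$.
\end{proof}

\subsection{Expansion around a critical path}\label{sec:expansion}
Let $q'$ be $\nu$-critical for $(t,q)$. Put $p:=\partial\varphi^\nu(q')$, and let $P$ and $R$ be those of $(\rho(\nu,q'),q')$. The characteristic line through $q'$ is
\[
 q^{(r)}:=q'-r\nabla\xi(p),\qquad r\in[0,t].
\]
This is the segment from $q'$ to $q$, and $q'$ is $\nu$-critical for every $(r,q^{(r)})$.

Given $\tilde q\in\cQ$, put $\kappa:=\tilde q-q'$ and $\tilde p:=\partial\varphi^\nu(\tilde q)$. Apply Proposition~\ref{prop:hessian} to the segment from $q'$ to $\tilde q$, and define
\[
 \cB(\tilde q):=\ip{\kappa}{\tilde p}-\varphi^\nu(\tilde q)+\varphi^\nu(q')=\int_0^1\lambda\ip{\kappa}{(R_\lambda-\cN_\lambda)\kappa}\dd\lambda.
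\]
Since $R_\lambda-\cN_\lambda\succeq0$, \eqref{eq:hessian} shows that
\begin{equation}\label{eq:B}
 \cB(\tilde q)\ge0,\qquad\text{and}\qquad\cB(\tilde q)=0\ \Longrightarrow\ \tilde p=p.
\end{equation}
Directly from the definitions,
\begin{equation}\label{eq:Delta}
 \Delta_r(\tilde q):=\sH^\nu_{r,q^{(r)}}(\tilde q)-\sH^\nu_{r,q^{(r)}}(q')=r\int_0^1\Xi(\tilde p,p)-\cB(\tilde q).
\end{equation}
The local parts of $\tilde p-p$ and of $\cB$ are
\[
 d(s):=\int_0^1R_\lambda(s)\kappa(s)\dd\lambda,\qquad b(s):=\int_0^1\lambda\,\kappa(s)\cdot R_\lambda(s)\kappa(s)\dd\lambda.
\]
The kernels of $\cN_\lambda$ are bounded, $|d|\le C|\kappa|$, and $|\nabla_a\Xi(a,p)|\le C|a-p|$ on bounded sets. Therefore,
\begin{equation}\label{eq:expansion}
 |\tilde p-p-d|_{L^\infty}\le C|\kappa|_{L^1},\qquad
 \Bigl|\Delta_r(\tilde q)-\int_0^1\bigl(r\,\Xi(p+d,p)-b\bigr)\Bigr|\le C|\kappa|_{L^1}^2.
\end{equation}

\begin{lemma}\label{lem:needle}
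Let $\tilde q_n\to q'$, with local parts $d_n$ and $b_n$. Suppose that $s_n\to s$, $q'(s_n)\to y_0$ and $\tilde q_n(s_n)\to y$. Then $y\in\Gap_s(q')$, $y_0$ is an edge of this gap, and
\[
 p(s_n)\to P(s,y_0),\qquad d_n(s_n)\to P(s,y)-P(s,y_0),\qquad b_n(s_n)\to\beta,
\]
where $\beta\ge0$ is the right-hand side of \eqref{eq:M}. If $\beta=0$, then $P(s,y)=P(s,y_0)$.
\end{lemma}

\begin{proof}
The assertions about $y$ and $y_0$ follow from monotonicity and right-continuity. By Lemmas~\ref{lem:PR}(1) and~\ref{lem:rho}, $p(s_n)\to P(s,y_0)$ and $R_\lambda(s_n)\to R(s,y_\lambda)$, where $y_\lambda=y_0+\lambda(y-y_0)$. Lemma~\ref{lem:PR}(3) gives the limit of $d_n$. After an integration by parts, it also gives
\[
 \beta=\int_0^1\lambda\,(y-y_0)\cdot R(s,y_\lambda)(y-y_0)\dd\lambda=\lim_{n\to\infty}b_n(s_n).
\]
If this vanishes, then $R(s,y_\lambda)(y-y_0)=0$ for all $\lambda$, and $P(s,y_\lambda)$ is constant.
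\end{proof}

\section{Equivalence of stability and optimality}\label{sec:stability}

We keep the notation of Section~\ref{sec:expansion}. If $t=0$, then $q'$ is both stable and a maximizer, so we assume that $t>0$.

\subsection{Maximizers are stable}

\begin{proposition}\label{prop:necessary}
Every $\nu$-critical maximizer $q'$ of $\sH^\nu_{t,q}$ is stable.
\end{proposition}

\begin{proof}
Fix $s$, $y$ and $y_0$ as in (M). If $y_0$ is the edge $q'(s)$, let $\tilde q$ be equal to $y$ on $[s,s+\eta)$ and to $q'$ elsewhere. If $y_0$ is the edge $q'(s-)$, use the interval $[s-\eta,s)$ instead. In both cases, $\tilde q\in\cQ$. By \eqref{eq:expansion} and Lemma~\ref{lem:needle}, as $\eta\downarrow0$,
\[
 0\ge\Delta_t(\tilde q)=\eta\bigl(t\,\Xi(P(s,y),P(s,y_0))-\beta\bigr)+o(\eta).
\]
This proves (M).

Next, fix $r<t$. By \eqref{eq:Delta}, $\Delta_r=\frac rt\Delta_t-(1-\frac rt)\cB\le-(1-\frac rt)\cB$. By \eqref{eq:B}, $q'$ is therefore the only $\nu$-critical maximizer for $(r,q^{(r)})$. By Lemma~\ref{lem:max}, it is a limit of $\nu$-critical maximizers for $(r,q_n)$, where $q_n\to q^{(r)}$ are nondegenerate. These satisfy (AT) with $r$ in place of $t$, by Lemma~\ref{lem:AT}. The inequality passes to the limit for almost every $s$ by Lemmas~\ref{lem:PR}(1) and~\ref{lem:rho}, and then holds for every $s$ by right-continuity. It remains to let $r\uparrow t$.
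\end{proof}

\subsection{Stable critical paths are maximizers}
We first exclude nearby competitors.

\begin{lemma}\label{lem:local}
Suppose that $q'$ is stable. Let $0\le r_n\le\bar r<t$, let $q_n$ be $\nu$-critical for $(r_n,q^{(r_n)})$, and suppose that $q_n\to q'$. Then $\Delta_{r_n}(q_n)\le0$ for all large $n$.
\end{lemma}

\begin{proof}
We take $\tilde q=q_n$ in Section~\ref{sec:expansion} and omit the index $n$ from $\kappa$, $d$ and $b$. Put $e:=\partial\varphi^\nu(q_n)-p$. Since both paths are critical,
\begin{equation}\label{eq:kappa}
 \kappa(s)=r_nG(s)e(s),\qquad\text{where }G(s):=\int_0^1\nabla^2\xi(p(s)+\lambda e(s))\dd\lambda.
\end{equation}
For a number $\eta>0$ chosen below, let $Z:=\{s:|\kappa(s)|>\eta\}$ be the set of spikes. Its measure $|Z|$ tends to $0$. Let $\Pi$ denote multiplication by $\mathbf 1_{Z^c}$.

\step{Step 1: The part outside the spikes is negligible.}
Fix $\theta\in(\bar r/t,1)$ and a small $\omega>0$, and put $\widehat R(s):=R(s,q'(s))+\omega I$. Let $\eta$ be small and $n$ large. Then, for almost every $s\notin Z$ and every $\lambda$,
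\[
 R_\lambda(s)\preceq\widehat R(s)\qquad\text{and}\qquad\|G(s)-\nabla^2\xi(p(s))\|_{\mathrm{op}}\le\omega.
\]
The first bound follows from uniform continuity in Lemmas~\ref{lem:PR}(1) and~\ref{lem:rho}. The second holds because $|e(s)|\le C\eta+C|\kappa|_{L^1}$, by \eqref{eq:expansion}. Condition (AT) says that $tR_s^{1/2}\nabla^2\xi(p(s))R_s^{1/2}\preceq I$. We can thus fix $\omega$, and then $\eta$, so that for large $n$,
\begin{equation}\label{eq:strict}
 r_nG(s)\preceq\theta\widehat R(s)^{-1}\qquad\text{for almost every }s\notin Z.
\end{equation}

Let $H:=\int_0^1(R_\lambda-\cN_\lambda)\dd\lambda$, so that $e=H\kappa$, and put $w:=\Pi H\Pi\kappa$. The operators $R_\lambda$ commute with $\Pi$, the kernels of $\cN_\lambda$ are bounded, and $\kappa$ is bounded. Hence $|\Pi e-w|_{L^\infty}\le C|Z|$. Since $0\preceq\Pi H\Pi\preceq\widehat R$, we have $(\Pi H\Pi)\widehat R^{-1}(\Pi H\Pi)\preceq\Pi H\Pi$. Together with \eqref{eq:kappa} and \eqref{eq:strict}, this gives
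\[
 \ip{w}{\widehat R^{-1}w}\le\ip{w}{\kappa}=r_n\ip{w}{G\,\Pi e}\le\theta\ip{w}{\widehat R^{-1}w}+C|Z|\,|w|_{L^2}.
\]
As $\widehat R$ is bounded, $|w|_{L^2}=O(|Z|)$. Using \eqref{eq:kappa} again,
\begin{equation}\label{eq:bulk}
 |\Pi\kappa|_{L^2}=O(|Z|)\qquad\text{and}\qquad|\kappa|_{L^1}=O(|Z|).
\end{equation}

\step{Step 2: The spikes are unfavorable.}
We claim that there is $c>0$ such that, for large $n$,
\begin{equation}\label{eq:spike}
 r_n\,\Xi(p+d,p)-b\le-c\qquad\text{almost everywhere on }Z.
\end{equation}
Otherwise, along a subsequence, there are points $s_n\in Z$ at which the lower limit of the left-hand side is nonnegative. We may choose them so that \eqref{eq:kappa} and the first bound in \eqref{eq:expansion} hold at $s_n$. Along a further subsequence, Lemma~\ref{lem:needle} applies, with $|y-y_0|\ge\eta$. By (M), the upper limit of the left-hand side of \eqref{eq:spike} at $s_n$ is at most $-(1-\bar r/t)\beta$. So $\beta=0$. Then $d(s_n)\to0$ and $e(s_n)\to0$, and \eqref{eq:kappa} gives $\kappa(s_n)\to0$. This contradicts $s_n\in Z$ and proves \eqref{eq:spike}.

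Outside $Z$, the left-hand side of \eqref{eq:spike} is at most $C|\kappa|^2$. Combining \eqref{eq:expansion}, \eqref{eq:bulk} and \eqref{eq:spike}, we get $\Delta_{r_n}(q_n)\le-c|Z|+O(|Z|^2)$, which is nonpositive for large $n$.
\end{proof}

\begin{proposition}\label{prop:sufficient}
Every stable path $q'$ that is $\nu$-critical for $(t,q)$ maximizes $\sH^\nu_{t,q}$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:max},
\[
 \Delta(r):=\max_{\tilde q\in\cQ}\Delta_r(\tilde q)=f^\nu(r,q^{(r)})-\sH^\nu_{r,q^{(r)}}(q').
\]
This function is continuous, convex and nonnegative, and $\Delta(0)=0$. The last term is affine in $r$, so $\Delta$ is differentiable on $(0,t)$ by Lemma~\ref{lem:corner}.

Suppose that $\Delta(t)>0$, and let $r_*<t$ be the largest zero of $\Delta$. Take $r_n\downarrow r_*$ with $r_*<r_n<t$, and let $q_n$ be a $\nu$-critical maximizer for $(r_n,q^{(r_n)})$. Then $\Delta_{r_n}(q_n)>0$. Along a subsequence, $q_n$ converges to a $\nu$-critical maximizer $q_*$ for $(r_*,q^{(r_*)})$.

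The affine function $r\mapsto\Delta_r(q_*)$ lies below $\Delta$ and vanishes at $r_*$. If $r_*>0$, then $\Delta'(r_*)=0$, so this function vanishes identically. Whether or not $r_*>0$, we obtain $\cB(q_*)=-\Delta_0(q_*)=0$. By \eqref{eq:B}, $\partial\varphi^\nu(q_*)=p$, and so $q_*=q^{(r_*)}+r_*\nabla\xi(p)=q'$. This contradicts Lemma~\ref{lem:local}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
By Lemma~\ref{lem:rho}, $\rho(\nu,q')=\mu$. So $q'$ is $\nu$-critical, and the two uses of the word stable agree. By \eqref{eq:phi-psi},
\begin{equation}\label{eq:JH}
 \sJ_{t,q}(q',p)=\Ent(\nu\mid\mu)+\sH^\nu_{t,q}(q').
\end{equation}
The theorem follows from Lemma~\ref{lem:max} and Propositions~\ref{prop:necessary} and~\ref{prop:sufficient}.
\end{proof}

\section{Selection among the stable critical points}\label{sec:selection}

\subsection{Minimization over the spin law}
Write $I_{t,q}(\nu):=\Ent(\nu\mid\mu)+f^\nu(t,q)$.

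\begin{lemma}\label{lem:stationary}
Suppose that $\mu$ has finite support and that $q$ is nondegenerate. Let $\nu$ be a local minimizer of $I_{t,q}$ among the probability measures on this support, and let $q'$ be the $\nu$-critical maximizer for $(t,q)$. Then $\rho(\nu,q')=\mu$.
\end{lemma}

\begin{proof}
Since $f^\nu$ is Lipschitz in $\nu$ and $x\log x$ has slope $-\infty$ at $0$, the measure $\nu$ charges every atom of $\mu$. Let $\pi$ be a signed measure of total mass $0$ on these atoms. For small $\delta>0$, let $\nu_\delta:=\nu+\delta\pi$, and let $q_\delta$ be the $\nu_\delta$-critical maximizer. Put
\[
 p_\delta:=\partial\varphi^{\nu_\delta}(q_\delta),\qquad\rho_\delta:=\rho(\nu_\delta,q_\delta),\qquad h_\delta:=\log(\mathrm d\rho_\delta/\mathrm d\mu).
\]
By Lemma~\ref{lem:max}, $q_\delta\to q'$ as $\delta\downarrow0$. So $h_\delta\to h:=\log(\mathrm d\rho(\nu,q')/\mathrm d\mu)$.

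We have $\varphi^\nu(q_\delta)\ge\psi_{\rho_\delta}(q_\delta)-\Ent(\nu\mid\rho_\delta)$, with equality if $\nu$ is replaced by $\nu_\delta$. Hence
\[
 \Ent(\nu\mid\mu)+\varphi^\nu(q_\delta)\ge\Ent(\nu_\delta\mid\mu)+\varphi^{\nu_\delta}(q_\delta)-\delta\int h_\delta\dd\pi.
\]
Since $q-q_\delta=-t\nabla\xi(p_\delta)$, it follows that
\[
 I_{t,q}(\nu)\ge\Ent(\nu\mid\mu)+\sH^\nu_{t,q}(q_\delta)\ge I_{t,q}(\nu_\delta)-\delta\int h_\delta\dd\pi+t\int_0^1\Xi\bigl(\partial\varphi^\nu(q_\delta),p_\delta\bigr).
\]
The last term is $O(\delta^2)$, by the final assertion of Proposition~\ref{prop:hessian}. As $I_{t,q}(\nu_\delta)\ge I_{t,q}(\nu)$, we get $\int h\dd\pi\ge0$. Since $\pi$ is arbitrary, $h$ is constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:criterion} and \eqref{eq:CHI}, every stable critical value is at least $\lim_N\bar F_N(t,q)$. It remains to find one that equals this limit.

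Take $\mu_n$ as in (K4), and put $q_n(s):=q(s)+(1+s)I_D/n$. Let $\nu_n$ be a minimizer in \eqref{eq:CHI} for $(\mu_n,t,q_n)$, let $q_n'$ be the $\nu_n$-critical maximizer, and let $p_n:=\partial\varphi^{\nu_n}(q_n')$. By Lemma~\ref{lem:stationary}, $(q_n',p_n)$ solves \eqref{eq:crit} for $(\mu_n,t,q_n)$ and has spin law $\nu_n$. By \eqref{eq:JH}, its critical value is the limit free energy for these parameters.

Along a subsequence, $(q_n',p_n,\nu_n)\to(q',p,\nu)$. By Lemma~\ref{lem:PR}, $(q',p)$ is a critical point of $\sJ_{t,q}$ with spin law $\nu$. By (K2) and (K4), its value is $\lim_N\bar F_N(t,q)$. By Lemma~\ref{lem:max}, $q'$ is a $\nu$-critical maximizer, so it is stable by Proposition~\ref{prop:necessary}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:convex}]
Let $\nu_*$ be the spin law of a minimizer in Theorem~\ref{thm:main}, so that the limit free energy is $I_{t,q}(\nu_*)$. Let $(q',p)$ be any critical point. Since $\Xi\ge0$ on $S^D_+\times S^D_+$,
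\begin{align*}
 I_{t,q}(\nu_*)&\ge\Ent(\nu_*\mid\mu)+\sH^{\nu_*}_{t,q}(q')\\
 &\ge\Ent(\nu_*\mid\mu)+\varphi^{\nu_*}(q')+\ip{q-q'}{p}+t\int_0^1\xi(p)\ \ge\ \sJ_{t,q}(q',p).
\end{align*}
The last inequality uses the bounded tilt $h=\log(\mathrm d\mu/\mathrm d\nu_*)$ in the definition of $\varphi^{\nu_*}$. If $(q',p)$ is stable, Theorem~\ref{thm:main} gives the reverse inequality. Conversely, suppose that equality holds throughout. Then this tilt is optimal, so $\nu_*$ is the spin law of $(\mu,q')$ by Lemma~\ref{lem:rho}. Theorem~\ref{thm:criterion} shows that $(q',p)$ is stable.
\end{proof}

\subsection{Examples}\label{sec:examples}

\step{Replica-symmetric solutions.}
Let $q=0$, and let $(q',p)$ be a critical point with $q'$ constant, equal to $y_0$. Let $Y$ be centered Gaussian with covariance $2y_0$. Let $m$ and $K$ be the mean and the covariance matrix of $\sigma$ under the measure proportional to $e^{Y\cdot\sigma-y_0\cdot\sigma\sigma\T}\mu$. Then $R_sc=2\E[KcK]$ for all $s$, and only the two end gaps can be nontrivial.

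For $0\preceq y\preceq y_0$, write $Y=Y'+Y''$ with independent centered Gaussian terms, where $Y'$ has covariance $2y$. Then $P(0,y)$ is the second moment matrix of $\E[m\mid Y']$. For $y\succeq y_0$, sample $\sigma$ from the measure above. Then $P(1,y)$ is the second moment matrix of the conditional mean of $\sigma$ given $Y$ and $2(y-y_0)\sigma+\sqrt{2(y-y_0)}\,z$. By Theorem~\ref{thm:criterion}, these finite-dimensional Gaussian integrals decide exactly whether the replica-symmetric value is the constrained free energy.

\step{Stability cannot be removed.}
Let $D=1$ and $\xi(a)=a^2$, and let $\mu$ be uniform on $\{-1,1\}$. For every $t$, the pair $(0,0)$ is a critical point of $\sJ_{t,0}$ with value $0$. Here $R_s=2$, so (AT) reads $t\le1/4$. For larger $t$, Corollary~\ref{cor:convex} and Jensen's inequality show that the limit free energy is positive. It is then not the least critical value.

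\step{The minimum cannot be removed.}
Let $D=2$ and $\xi(a)=a_{11}a_{22}$. Let $\mu=\mu_1\otimes\mu_2$ on $\{0,\frac12\}^2$, where $\alpha_i:=\mu_i(\{0\})\in(0,1)$ and $\alpha_1\ne\alpha_2$. Put $x_\nu:=\xi(\int\sigma\sigma\T\dd\nu)$. By (K3), Jensen's inequality and the bound on the maximum of $4^N$ Gaussian variables,
\[
 \max\bigl\{0,\ tx_\nu-2\sqrt{tx_\nu\log4}\bigr\}\le f^\nu(t,0)\le tx_\nu.
\]
On the set $\{x_\nu=0\}$, the entropy has strict local minima at $\delta_0\otimes\mu_2$ and $\mu_1\otimes\delta_0$, with values $-\log\alpha_1$ and $-\log\alpha_2$. Fix a small closed ball in the simplex around either point. As $t\to\infty$, the minimum of $I_{t,0}$ on this ball tends to the corresponding value, and it is eventually smaller than the minimum on the bounding sphere. Fix such a $t$. The proof of Theorem~\ref{thm:main} applies with $\mu_n=\mu$ and with $\nu_n$ minimizing $I_{t,q_n}$ on the ball, since $\nu_n$ is a local minimizer for large $n$. It shows that the minimum of $I_{t,0}$ on the ball is a stable critical value. So, for large $t$, there are at least two different stable critical values.

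\end{document}
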